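\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of Optimal Dynamic Regret\\ in Exp-Concave Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{bw21} that Follow-the-Leading-History over Online Newton Step has dynamic regret $\tilde O(d^{3.5}(n^{1/3}C_n^{2/3}\vee 1))$ on smooth exp-concave losses, where $C_n$ is the total variation of the comparators. The original proof analyzes the KKT conditions of an offline problem, and the simplest later argument we know constructs a random approximation of the comparators. Ours consists of one inequality and a telescoping sum. The inequality shows that the largest regret over a suffix of the past, less a small allowance per round, is a Lipschitz function of the comparator. For the same algorithm and assumptions we obtain $O(d^{1.5}\log n+d\,n^{1/3}(C_n\log n)^{2/3})$. The argument also shows that the unmodified algorithm attains the optimal rate in $n$ and $C_n$, up to logarithms, as a proper learner on any compact convex set and without smoothness.
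\end{abstract}

\section{Introduction}\label{sec:intro}

In each of $n\ge2$ rounds, a learner picks a point $x_t$ in a convex set $\cD\subseteq\R^d$ and then sees a loss function $f_t$. It is compared with points of a set $\cW\subseteq\cD$. The learner is \emph{proper} if $\cD=\cW$ and \emph{improper} otherwise. Its \emph{dynamic regret} \citep{z03} against $w_1,\dots,w_n\in\cW$ is
\[
R_n(w_{1:n}):=\sum_{t=1}^n\big(f_t(x_t)-f_t(w_t)\big).
\]
Bounds on this quantity depend on how far the comparators travel, which we measure by
\[
P_n:=\sum_{t=2}^n\|w_t-w_{t-1}\|_2\ \le\ TV(w_{1:n}):=\sum_{t=2}^n\|w_t-w_{t-1}\|_1 .
\]

A Strongly Adaptive (SA) learner competes with every \emph{fixed} point on every interval of time. For exp-concave losses the guarantee takes the form
\begin{equation}\label{eq:sa}
\sum_{j=r}^t\big(f_j(x_j)-f_j(u)\big)\le\rho\qquad\text{for all }1\le r\le t\le n\text{ and all }u\in\cD,
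\end{equation}
with $\rho$ logarithmic in $n$. The classical example is Follow-the-Leading-History (FLH) \citep{hs07} with Online Newton Step (ONS) \citep{hak07} as its base learner.

\citet[Theorem 14]{bw21} proved that if the losses are also smooth and $\cD$ is a box that leaves a margin around $\cW$, then FLH-ONS has dynamic regret $\tilde O(d^{3.5}(n^{1/3}C_n^{2/3}\vee1))$ against all sequences with $TV(w_{1:n})\le C_n$. Here $a\vee b=\max\{a,b\}$, and $\tilde O$ hides problem constants and powers of $\log n$. The algorithm does not know $C_n$, and they showed that the dependence on $n$ and $C_n$ is optimal up to logarithms. Our contributions are as follows.

\begin{itemize}
\item We derive the dynamic regret bound directly from \eqref{eq:sa} by a potential argument (Lemma~\ref{lem:key}). It needs no offline optimum, no partition of time and no approximation of the comparator sequence.
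\item We recover the theorem of Baby and Wang for their algorithm and tuning, with smaller powers of $d$ (Theorem~\ref{thm:ec}). The whole proof is Lemma~\ref{lem:key}, the classical bound \eqref{eq:sa}, and the choice of one parameter. Their upper bounds for squared error and strongly convex losses follow in the same way.
\item As a by-product, we show that FLH-ONS needs neither the margin nor smoothness (Proposition~\ref{prop:proper}). The main theorem does not rely on this extension.
\end{itemize}

\section{Related Work}\label{sec:lit}

For convex losses the optimal dynamic regret is of order $\sqrt{n(1+P_n)}$ \citep{zlz18}. To reach the faster rate for curved losses, \citet{bw21} take the best comparator sequence in hindsight, cut time into bins on which it varies little, and use its KKT conditions in each bin. In dimension $d$ this takes two bin-splitting routines and a long case analysis. \citet{bw22} extend the method to proper learning for strongly convex losses, and for exp-concave losses on a box. \citet{zzs25} avoid KKT conditions by using mixability, for a different algorithm that maintains mixtures of Gaussians.

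The closest work, and the simplest earlier proof that we know, is that of \citet{wang26a}. They construct a random process that follows the comparators by rare jumps. They then establish four properties of it (their Lemma~1): it stays in an enlarged domain, its mean is $w_t$, its variance is at most $\eps^2$, and it jumps at most $P_n/\eps$ times in expectation. A switching regret bound is applied to each sample path and averaged. With switching regret $\rho(1+J)$ for $J$ jumps, their Theorem~2, which is stated for balls, gives the same trade-off as our Lemma~\ref{lem:key}. What is new in that lemma is therefore the proof, in which the single inequality \eqref{eq:slope} replaces the process and its analysis. An earlier reduction from dynamic to interval regret, for linear losses on the simplex, is due to \citet{ls15}.

Both \citet{wang26a} and \citet{wang26b} obtain proper learners with regret $\tilde O(d+d^{2/3}n^{1/3}P_n^{2/3})$ by running a learner on surrogate losses over a larger ball and projecting its predictions. The latter paper also shows that, when $\cD=\cW$, \eqref{eq:sa} alone does not imply the optimal rate. \citet{li26} attain the optimal dimension factor $d^{1/3}$ with a new algorithm, and we do not match that factor. Their analysis charges comparator movement to a Gaussian KL potential on intervals of low variation, and pays for restarts with stretches of negative regret. This is related in spirit to our truncation at zero.

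The ingredients of our proof are borrowed. Telescoping a potential that is Lipschitz in the comparator is how \citet{z03} treats gradient descent. Our potential obeys the recursion of \citet{l52}, which also defines the CUSUM statistic of \citet{p54}. Testing \eqref{eq:sa} one gradient step away from a comparator is an idea of \citet{bw21}, who do so once in each bin.

\section{Performance guarantees for squared error losses}\label{sec:sq}

We start with online TV-denoising, where $f_t(x)=(y_t-x)^2$ and the labels $y_t\in[-B,B]$ are arbitrary. The base learner is Follow-the-Leader (FTL), which predicts the mean of the labels it has seen, and any point of $[-B,B]$ in its first round. FLH is recalled in Appendix~\ref{app:prelim}. The following is an explicit form of \citet[Theorem 1]{bw21}.

\begin{theorem}\label{thm:sq}
Run FLH with learning rate $1/(8B^2)$ and FTL as base learner, and let $\rho=4B^2(1+3\log n)$. Every real sequence with $TV(w_{1:n})\le C_n$ satisfies
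\[
R_n(w_{1:n})\le\rho+2n^{1/3}(\rho C_n)^{2/3}=\tilde O\big(n^{1/3}C_n^{2/3}B^{4/3}\vee B^2\big).
\]
\end{theorem}

\subsection{Proof strategy for Theorem~\ref{thm:sq}}

View the regret on an interval as a function of the fixed comparator $u$. By \eqref{eq:sa} it never exceeds $\rho$. So it cannot be both positive and steep at $u$, since a step of length $\eps$ uphill would then take it above $\rho$. Curvature weakens this reasoning by $O(\eps^2)$ per round, and we subtract that amount in advance. The positive part of what remains is $(\rho/\eps)$-Lipschitz, however long the interval is. Its maximum over all intervals that end at the current round is our potential. Moving the comparator then costs $\rho/\eps$ per unit of distance.

\subsection{Regret Analysis}

We state the key lemma in $d$ dimensions, so that Section~\ref{sec:ec} can use it unchanged. A differentiable function $f$ is \emph{$\beta$-smooth} on $\cD$ if $f(y)\le f(x)+(y-x)^T\nabla f(x)+\frac\beta2\|y-x\|_2^2$ for all $x,y\in\cD$.

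\begin{lemma}[\textbf{from interval regret to dynamic regret}]\label{lem:key}
Let $\cW$ be convex, and let $\cD$ contain the closed Euclidean ball of radius $\eps>0$ around each point of $\cW$. Suppose that the losses are $\beta$-smooth on $\cD$ and that \eqref{eq:sa} holds with $\rho\ge0$. Then for all $w_1,\dots,w_n\in\cW$,
\[
R_n(w_{1:n})\le\rho+\frac{\rho P_n}{\eps}+\frac{\beta n\eps^2}{2}.
\]
\end{lemma}

\begin{proof}
Define functions on $\cW$ by $V_0=0$ and
\[
h_t(u)=f_t(x_t)-f_t(u)-\tfrac12\beta\eps^2,\qquad
S_{r,t}=h_r+\dots+h_t,\qquad
V_t=\max\{0,S_{1,t},\dots,S_{t,t}\}.
\]
For a unit vector $e$, smoothness gives $h_j(u)+\eps\,e^T\nabla h_j(u)\le f_j(x_j)-f_j(u+\eps e)$. Sum over $j=r,\dots,t$, apply \eqref{eq:sa} at $u+\eps e\in\cD$, and maximize over $e$:
\begin{equation}\label{eq:slope}
S_{r,t}(u)+\eps\,\|\nabla S_{r,t}(u)\|_2\le\rho .
\end{equation}
Thus $S_{r,t}\le\rho$, and $\|\nabla S_{r,t}\|_2\le\rho/\eps$ wherever $S_{r,t}>0$. It follows that $S_{r,t}\vee0$ is $(\rho/\eps)$-Lipschitz: along a segment that starts where $S_{r,t}>0$, apply the mean value theorem up to the first zero of $S_{r,t}$, or up to the endpoint if there is no zero. As a maximum of such functions, $V_t$ is also $(\rho/\eps)$-Lipschitz and at most $\rho$.

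Since $V_{t-1}+h_t=\max_{r\le t}S_{r,t}$, we have
\begin{equation}\label{eq:step}
h_t\le V_t-V_{t-1}.
\end{equation}
Evaluate \eqref{eq:step} at $w_t$ and sum over $t$:
\[
R_n(w_{1:n})-\frac{\beta n\eps^2}{2}=\sum_{t=1}^nh_t(w_t)
\le V_n(w_n)+\sum_{t=1}^{n-1}\big(V_t(w_t)-V_t(w_{t+1})\big)\le\rho+\frac{\rho P_n}{\eps}.\qedhere
\]
\end{proof}

If $P_n\le C_n$ and $C_n>0$, the choice $\eps_*=(\rho C_n/(\beta n))^{1/3}$, when the margin allows it, turns the lemma into
\begin{equation}\label{eq:tuned}
R_n(w_{1:n})\le\rho+\tfrac32\beta n\eps_*^2=\rho+\tfrac32(\beta n)^{1/3}(\rho C_n)^{2/3}.
\end{equation}
For $C_n=0$ this bound is a case of \eqref{eq:sa}. The parameter $\eps$ appears only in the analysis, so the learner need not know $C_n$.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Suppose that FTL suffers loss $\ell_k\le4B^2$ in its $k$-th round. By the update formula for a sample variance, the total loss of the best fixed $u\in\R$ grows by $(1-1/k)\ell_k$ in that round. So the regret of FTL against any $u\in\R$ is at most $\sum_k\ell_k/k\le4B^2(1+\log n)$. The functions $e^{-f_t/(8B^2)}$ are concave on $[-B,B]$, so on any interval FLH adds at most $8B^2\log n$ (Lemma~\ref{lem:flh}). Hence \eqref{eq:sa} holds for all $u\in\R$. Apply \eqref{eq:tuned} with $\cW=\cD=\R$ and $\beta=2$, and note that $\frac32\,2^{1/3}<2$.
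\end{proof}

\begin{remark}[Higher dimensions]
For $f_t(x)=\|y_t-x\|_2^2$ with $\|y_t\|_\infty\le B$, run one copy of the algorithm per coordinate. Summing Theorem~\ref{thm:sq} over coordinates and using H\"older's inequality gives regret at most $d\rho+2(dn)^{1/3}(\rho C_n)^{2/3}$. This recovers \citet[Proposition 10]{bw21}.
\end{remark}

\section{Performance guarantees for exp-concave losses}\label{sec:ec}

We work under the assumptions of \citet{bw21}. The constants $B,G,G^\dagger,\alpha$ are positive and $\beta\ge1$. The comparator set lies in the box $\cD^-=[-B,B]^d$, and the learner plays in $\cD=[-B-G,B+G]^d$.
\begin{enumerate}
\itemsep0em
\item[EC-1] Each $f_t$ is $G$-Lipschitz on $\cD^-$.
\item[EC-2] Each $f_t$ is $\beta$-smooth on $\cD$.
\item[EC-3] Each $f_t$ is $\alpha$-exp-concave on $\cD$, in the sense that for all $x,y\in\cD$,
\begin{equation}\label{eq:ec}
f_t(y)\ge f_t(x)+(y-x)^T\nabla f_t(x)+\tfrac\alpha2\big((y-x)^T\nabla f_t(x)\big)^2 .
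\end{equation}
\item[EC-4] Each $f_t$ is $G^\dagger$-Lipschitz on $\cD$, so that $\|\nabla f_t\|_2\le G^\dagger$ there.
\end{enumerate}
Inequality \eqref{eq:ec} implies that $e^{-\alpha f_t}$ is concave (Remark~\ref{rem:ec}). Let $R_n^+(C_n)$ be the supremum of $R_n(w_{1:n})$ over all sequences in $\cD^-$ with $TV(w_{1:n})\le C_n$.

\begin{theorem}\label{thm:ec}
Assume EC-1 to EC-4. Run FLH with learning rate $\alpha$, taking as base learner ONS on $\cD$ with parameter $\zeta=\min\big\{\frac{1}{4G^\dagger(2B\sqrt d+2G/\beta)},\alpha\big\}$. Then for all $C_n\ge0$,
\[
R_n^+(C_n)=O\big(d^{1.5}\log n+d\,n^{1/3}(C_n\log n)^{2/3}\big),
\]
with a constant that depends only on $B,G,G^\dagger,\alpha,\beta$. In particular $R_n^+(C_n)=\tilde O(d^{3.5}(n^{1/3}C_n^{2/3}\vee1))$, and $R_n^+(C_n)=O(d^{1.5}\log n)$ if $C_n\le1/n$.
\end{theorem}

All we need from the algorithm is its classical interval guarantee \citep{hs07,hak07}. Because $\zeta$ differs from the textbook value, Appendix~\ref{app:prelim} repeats the standard proof.

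\begin{lemma}[\textbf{interval regret of FLH-ONS}]\label{lem:sa}
Let $\cD$ be any compact convex set with Euclidean diameter $D>0$, and let $\alpha,\zeta>0$. Suppose that on $\cD$ each $f_t$ is differentiable, $\|\nabla f_t\|_2\le G^\dagger$, $e^{-\alpha f_t}$ is concave, and \eqref{eq:ec} holds with $\zeta$ in place of $\alpha$. Then FLH with learning rate $\alpha$ over ONS with parameter $\zeta$ satisfies \eqref{eq:sa} with
\begin{equation}\label{eq:rho}
\rho=\frac{\log n}{\alpha}+\frac{1+d\log\big(1+n(\zeta G^\dagger D)^2\big)}{2\zeta}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ec}]
Lemma~\ref{lem:sa} applies because $\zeta\le\alpha$. Here $D=2(B+G)\sqrt d$, so $\zeta G^\dagger D\le(B+G)/(4B)$. Also $1/\zeta=O(\sqrt d)$. Hence $\rho=O(d^{1.5}\log n)$.

If $\eps_*\le G$, then Lemma~\ref{lem:key} with $\cW=\cD^-$ gives \eqref{eq:tuned}. If $\eps_*>G$, a trivial bound suffices: by \eqref{eq:ec} the regret in one round is at most $\max_a(a-\frac\alpha2a^2)=\frac1{2\alpha}$, so the total is at most $n\eps_*^2/(2\alpha G^2)$. In both cases
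\[
R_n^+(C_n)\le\rho+O(n\eps_*^2)=\rho+O\big(n^{1/3}(\rho C_n)^{2/3}\big).\qedhere
\]
\end{proof}

\begin{proposition}[\textbf{strongly convex losses}]\label{prop:sc}
Assume EC-2 and EC-4, and let the losses be $\mu$-strongly convex on $\cD$. Run FLH with learning rate $\mu/(G^\dagger)^2$ over projected gradient descent on $\cD$, with step size $1/(\mu k)$ in the $k$-th round of each base learner. Then $R_n^+(C_n)=O(\log n+n^{1/3}(C_n\log n)^{2/3})$, with a constant that depends only on $G,G^\dagger,\mu,\beta$.
\end{proposition}

\begin{proof}
By Cauchy--Schwarz, EC-3 holds with $\alpha=\mu/(G^\dagger)^2$. Each base learner has static regret at most $(1+\log n)/(2\alpha)$ \citep[Theorem 1]{hak07}. By Lemma~\ref{lem:flh}, \eqref{eq:sa} holds with $\rho=(1+3\log n)/(2\alpha)$. The second paragraph of the previous proof now applies unchanged.
\end{proof}

The margin and the smoothness served only to take the step that led to \eqref{eq:slope}. The usual analysis of ONS bounds the regret by a quadratic function of $u$, and a quadratic is smooth on all of $\R^d$. Taking the step on that quadratic gives the following result, which is proved in Appendix~\ref{app:proper}.

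\begin{proposition}[\textbf{proper learning without smoothness}]\label{prop:proper}
In the setting of Lemma~\ref{lem:sa}, let $b=\zeta(G^\dagger)^2+1/(\zeta D^2)$. For all $w_1,\dots,w_n\in\cD$, FLH-ONS satisfies
\[
R_n(w_{1:n})\le\rho+\tfrac32(bn)^{1/3}(\rho P_n)^{2/3}.
\]
\end{proposition}

\begin{remark}[Consequences]
If $e^{-\alpha f_t}$ is concave and $\|\nabla f_t\|_2\le G^\dagger$ on $\cD$, then $\zeta=\frac12\min\{1/(4G^\dagger D),\alpha\}$ meets the requirement of Lemma~\ref{lem:sa} \citep[Lemma 3]{hak07}. So for fixed $\alpha,G^\dagger,D$, textbook FLH-ONS has regret $O(d\log n+n^{1/3}(dP_n\log n)^{2/3})$ on every compact convex set. This is the rate of \citet{wang26a} and \citet{wang26b}. To our knowledge it was not known for the unmodified algorithm.

With the tuning of Theorem~\ref{thm:ec} we have $b=O(d^{-1/2})$. The factor $d$ in that theorem then improves to $d^{5/6}$, and the constant no longer depends on $\beta$, as it does in our proof above and in the original one.
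\end{remark}

\section{Conclusion and further discussions}

For smooth losses, an interval regret bound that holds on a neighborhood of the comparators limits the slope of the regret as well as its size. This observation and a telescoping sum prove the theorem of \citet{bw21}. They asked whether SA methods remain optimal in proper learning. Proposition~\ref{prop:proper} shows that FLH-ONS itself does, up to factors of $d$ and $\log n$, although the guarantee \eqref{eq:sa} alone is not enough \citep{wang26b}. We do not know whether FLH-ONS also attains the dimension factor $d^{1/3}$ of \citet{li26}.

\begin{thebibliography}{99}

\bibitem[Baby and Wang(2021)]{bw21}
D.~Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. In \emph{COLT}, 2021. arXiv:2104.11824.

\bibitem[Baby and Wang(2022)]{bw22}
D.~Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. In \emph{AISTATS}, 2022.

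\bibitem[Hazan and Seshadhri(2007)]{hs07}
E.~Hazan and C.~Seshadhri. Adaptive algorithms for online decision problems. \emph{Electronic Colloquium on Computational Complexity}, TR07-088, 2007.

\bibitem[Hazan et~al.(2007)]{hak07}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Li et~al.(2026)]{li26}
Y.~Li, W.~Wu, H.~Zhang, Q.~Wang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

\bibitem[Lindley(1952)]{l52}
D.~V. Lindley. The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

\bibitem[Luo and Schapire(2015)]{ls15}
H.~Luo and R.~E. Schapire. Achieving all with no parameters: AdaNormalHedge. In \emph{COLT}, 2015.

\bibitem[Page(1954)]{p54}
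E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.

\bibitem[Wang et~al.(2026a)]{wang26a}
Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

\bibitem[Wang et~al.(2026b)]{wang26b}
Y.-H. Wang, P.~Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

\bibitem[Zhang et~al.(2018)]{zlz18}
L.~Zhang, S.~Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In \emph{NeurIPS}, 2018.

\bibitem[Zhang et~al.(2025)]{zzs25}
Y.-J. Zhang, P.~Zhao, and M.~Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. In \emph{ICML}, 2025. arXiv:2506.10616.

\bibitem[Zinkevich(2003)]{z03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

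\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

This appendix recalls the two algorithms and their standard analyses, which are due to \citet{hs07} and \citet{hak07}.

\paragraph{FLH with learning rate $\eta$.}
In each round $r$ a new base learner starts. Its prediction in round $t\ge r$ is $x_t^r$, and its initial weight is $v_r^r=1/r$. FLH plays $x_t=\sum_{r\le t}v_t^rx_t^r$ and then sets, for $r\le t$,
\[
\hat v_{t+1}^r=\frac{v_t^r\,e^{-\eta f_t(x_t^r)}}{\sum_{s\le t}v_t^s\,e^{-\eta f_t(x_t^s)}},\qquad
v_{t+1}^r=\frac{t}{t+1}\,\hat v_{t+1}^r .
\]

\begin{lemma}[\textbf{regret of FLH}]\label{lem:flh}
If every $e^{-\eta f_j}$ is concave on a convex set containing the base predictions, then $\sum_{j=r}^t(f_j(x_j)-f_j(x_j^r))\le\eta^{-1}\log t$ for all $r\le t$.
\end{lemma}

\begin{proof}
By Jensen's inequality the denominator in round $j$ is at most $e^{-\eta f_j(x_j)}$. Since $\frac1r\prod_{j=r}^{t-1}\frac j{j+1}=\frac1t$, unrolling the update gives $1\ge\hat v_{t+1}^r\ge\frac1t\exp\big(\eta\sum_{j=r}^t(f_j(x_j)-f_j(x_j^r))\big)$.
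\end{proof}

\paragraph{ONS with parameter $\zeta$.}
Write $\|z\|_A^2=z^TAz$. The learner that starts in round $r$ takes any $x_r^r\in\cD$ and $A_{r-1}^r=(\zeta D)^{-2}I$. With $g_t^r=\nabla f_t(x_t^r)$, it updates
\[
A_t^r=A_{t-1}^r+g_t^r(g_t^r)^T,\qquad
x_{t+1}^r=\operatorname*{argmin}_{x\in\cD}\big\|x-x_t^r+\zeta^{-1}(A_t^r)^{-1}g_t^r\big\|_{A_t^r}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:sa}]
Let
\[
\Phi_t^r(u)=\tfrac\zeta2\|x_{t+1}^r-u\|_{A_t^r}^2,\qquad
c_t^r=f_t(x_t)-f_t(x_t^r)+\tfrac1{2\zeta}\|g_t^r\|^2_{(A_t^r)^{-1}}.
\]
Fix $u\in\cD$ and put $a=(x_t^r-u)^Tg_t^r$. The projection does not increase the $A_t^r$-distance to $u$, so expanding the square gives
\[
\Phi_t^r(u)\le\Phi_{t-1}^r(u)+\tfrac\zeta2a^2-a+\tfrac1{2\zeta}\|g_t^r\|^2_{(A_t^r)^{-1}}.
\]
By hypothesis $f_t(x_t^r)-f_t(u)\le a-\frac\zeta2a^2$. Therefore
\begin{equation}\label{eq:ons}
f_t(x_t)-f_t(u)\le c_t^r+\Phi_{t-1}^r(u)-\Phi_t^r(u)\qquad(u\in\cD,\ r\le t).
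\end{equation}
Next, $\|g_j^r\|^2_{(A_j^r)^{-1}}=1-\det A_{j-1}^r/\det A_j^r\le\log(\det A_j^r/\det A_{j-1}^r)$. These terms telescope to at most $d\log(1+n(\zeta G^\dagger D)^2)$. Together with Lemma~\ref{lem:flh}, this gives
\begin{equation}\label{eq:budget}
\frac1{2\zeta}+\sum_{j=r}^tc_j^r\le\rho .
\end{equation}
To finish, sum \eqref{eq:ons} over the interval, and use $\Phi_t^r\ge0$ and $\Phi_{r-1}^r\le\frac1{2\zeta}$ on $\cD$.
\end{proof}

\begin{remark}[The two forms of exp-concavity]\label{rem:ec}
Assume \eqref{eq:ec}, and let $\varphi$ be the restriction of $f_t$ to a segment in $\cD$. It is convex and differentiable, so $\varphi'$ is continuous. For $p<q$, adding \eqref{eq:ec} in the two directions gives
$\frac{\varphi'(q)-\varphi'(p)}{q-p}\ge\frac\alpha2(\varphi'(p)^2+\varphi'(q)^2)$.
So the lower right derivative of $\varphi'$ is at least $\alpha(\varphi')^2$. The continuous function $\varphi'e^{-\alpha\varphi}$ therefore has a nonnegative lower right derivative, and is nondecreasing. Hence $e^{-\alpha\varphi}$ is concave.
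\end{remark}

\section{Proof of Proposition~\ref{prop:proper}}\label{app:proper}

Fix any $\eps>0$. For $u\in\cD$ let $h_t(u)=f_t(x_t)-f_t(u)-\frac12b\eps^2$. In the notation of Appendix~\ref{app:prelim}, replace the sums in the proof of Lemma~\ref{lem:key} by
\[
S_{r,t}(u)=\frac1{2\zeta}+\sum_{j=r}^t\Big(c_j^r-\frac{b\eps^2}2\Big)-\Phi_t^r(u)\qquad(t\ge r-1).
\]
As before, let $V_0=0$ and $V_t=\max\{0,S_{1,t},\dots,S_{t,t}\}$. We check \eqref{eq:slope} and \eqref{eq:step}.

Let $m=t-r+1\ge1$. The quadratic $\Phi_t^r$ is nonnegative on all of $\R^d$, and its Hessian is $\zeta A_t^r\preceq mb\,I$. A step of length $\eps$ against its gradient, which may leave $\cD$, shows that
\[
0\le\Phi_t^r(u)-\eps\|\nabla\Phi_t^r(u)\|_2+\tfrac12mb\eps^2 .
\]
Since $\nabla S_{r,t}=-\nabla\Phi_t^r$, this inequality and \eqref{eq:budget} give \eqref{eq:slope}.

By \eqref{eq:ons}, $S_{r,t}\ge S_{r,t-1}+h_t$ on $\cD$ for every $r\le t$. Also $S_{t,t-1}=\frac1{2\zeta}-\Phi_{t-1}^t\ge0$ on $\cD$. Hence $V_t\ge\max_{r\le t}S_{r,t-1}+h_t\ge V_{t-1}+h_t$, which is \eqref{eq:step}.

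The remainder of the proof of Lemma~\ref{lem:key} uses only \eqref{eq:slope}, \eqref{eq:step} and the convexity of the comparator set. It yields $R_n(w_{1:n})\le\rho+\rho P_n/\eps+bn\eps^2/2$ for all sequences in $\cD$. Take $\eps=(\rho P_n/(bn))^{1/3}$, or let $\eps\to0$ if $P_n=0$. \qed

\end{document}
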